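# Robustly Estimating the Learnability of Monotone Single-Index Models via Graded Hermite Expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to estimate the error $\mathrm{OPT}$ of the best monotone single-index model when the covariates are Gaussian in $\mathbb R^d$, the link is unknown, and the labels are bounded but otherwise arbitrary. Learning such a model takes $\Omega(d)$ samples. We show that computing a number between $\mathrm{OPT}$ and $O(\mathrm{OPT})+\epsilon$ takes $d^{1-\Theta(\epsilon^2)}$ samples. The upper bound remains sublinear for unknown, well-conditioned covariance. This addresses a question of Kong and Valiant (2018), whose estimators cover linear regression and well-specified logistic models.

For halfspaces we also determine the cost of tolerance. Distinguishing error at most $\epsilon_1$ from error at least $\epsilon_2$ takes $d^{1-\Theta(\epsilon_2^4/\epsilon_1^2)}$ random examples whenever $C\epsilon_1\le\epsilon_2\le\epsilon_1^{0.51}$. Our main tool is a grading of the Hermite basis that charges each direction for the cost of reaching it from the data.

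## 1 Introduction

A monotone single-index model is a function $x\mapsto\sigma(w\cdot x)$, where $w\in\mathbb R^d$ is the index and $\sigma:\mathbb R\to[-1,1]$ is a nondecreasing link. We write $\mathcal M$ for this class, which includes halfspaces and logistic models. Under Gaussian covariates and arbitrary labels, error $O(\mathrm{OPT})+\epsilon$ is achievable in polynomial time for halfspaces [DKS18, DKTZ22], for known monotone links [ZWDD25], and for unknown ones [WZDD25]. Every such learner needs $\Omega(d)$ samples.

Kong and Valiant [KV18] asked whether a much smaller sample can reveal how well a class fits the data. They gave sublinear estimators for least-squares linear regression, and for classification when the labels follow a logistic model. They named richer model classes as a direction for future work, and suggested that classification would require stringent assumptions on the data and the labels [KV18, Section 1.4]. We keep their Gaussian covariates, drop the model for the labels, and aim for the same error guarantee as the learners above.

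**Problem 1.1 (Robustly Estimating Learnability).** Let $\mathcal F\subseteq\mathcal M$ be closed under invertible linear changes of $x$. Let $(x,y)$ have any law with $x\sim\mathcal N(0,\Sigma)$ and $y\in[-1,1]$, and put $\mathrm{OPT}=\inf_{f\in\mathcal F}\mathbf E(y-f(x))^2$. An *$(A,\epsilon)$-estimator* receives i.i.d. samples and, with probability at least $2/3$, returns $\hat R$ with
$$\mathrm{OPT}\le\hat R\le A\cdot\mathrm{OPT}+\epsilon .$$

> *Can this be done with $o(d)$ samples for a constant $A$, and what is the right exponent?*

We answer both parts. Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1.2 (Monotone Single-Index Models).** There is an absolute constant $A_0$ such that the following hold for $\epsilon\in(0,1/2)$.

1. If $\Sigma=I$, there is an $(A_0,\epsilon)$-estimator using $\mathrm{poly}(1/\epsilon)\,d^{1-c\epsilon^2}$ samples. If $\Sigma$ is unknown and $\kappa^{-1}I\preceq\Sigma\preceq I$, there is one using $\mathrm{poly}(\kappa/\epsilon)\,d^{1-c\epsilon^2/(\kappa\log(1/\epsilon))}$ samples.
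2. Suppose $\mathcal F$ contains the homogeneous halfspaces, $A\ge1$, and $A\epsilon\le c$. For all large $d$, every $(A,\epsilon)$-estimator needs $d^{1-CA^2\epsilon^2}$ samples, even if $\Sigma=I$.

The link may be discontinuous, flat on intervals, or arbitrarily biased. For halfspaces, Problem 1.1 is a form of tolerant testing [PRR06], and we obtain the dependence on the approximation factor as well.

**Theorem 1.3 (Tolerant Testing of Halfspaces).** Let $\Sigma=I$, $y\in\{\pm1\}$, $\epsilon_1\le c$, and $C\epsilon_1\le\epsilon_2\le\epsilon_1^{0.51}$. Put $\gamma=\epsilon_2^4/\epsilon_1^2$. Consider deciding, with probability $2/3$, whether the best halfspace has misclassification error at most $\epsilon_1$ or at least $\epsilon_2$. Then $\mathrm{poly}(1/\epsilon_1)\,d^{1-c\gamma}$ samples suffice, and $d^{1-C\gamma}$ samples are necessary for all large $d$.

**Comparison to Prior Work.** Sublinear estimation of unexplained variance in linear models appears in [Dic14, VG18]. The estimators of [KV18] have purely additive error. They allow arbitrary labels for linear least squares, but their classification results need a correctly specified, known link.

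Gaussian halfspaces can be tested non-tolerantly with $\tilde\Theta(\sqrt d)$ random examples [BBBY12, Har19]. The guarantees for the center-of-mass statistic behind these testers extend to noise of order roughly $\epsilon_2^2$ (see [Har19, Theorem 1.3 and Lemma 4.9]). Theorem 1.3 covers nearly the whole range above that level. With queries, dimension-free testers are known, including tolerant ones [MORS10, DMN21]. Recent work treats relative-error, distribution-free and distribution-robust testing [CDH+26, CFH+26, CFHS26]. We know of no published $o(d)$ bound for either of our problems.

**Remark.** For fixed $\epsilon$ and $\kappa$, our statistics take time linear in the size of the sample. They are followed by a minimization whose dimension depends only on $\epsilon$ and $\kappa$. We do not claim running time polynomial in $1/\epsilon$.

**Organization.** Section 2 proves the main structural result, and Section 3 sharpens it for halfspaces. Section 4 gives the estimator and Section 5 the lower bounds. Three technical proofs are in the Appendix.

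### 1.1 Technical Overview

**Tree Statistics.** The vector $\mathbf E[yx]$ cannot be estimated from $o(d)$ samples, but its norm can. We iterate this observation by forming vectors $\mathbf E[\psi(y)q(x)x]$, where $q$ is a polynomial in the projections of $x$ on vectors formed earlier. These vectors are indexed by rooted trees, and their inner products cost $d^{1-\Theta(1/N)}$ samples for trees with $N$ vertices. Paths give the estimators of [KV18], and similar trees occur in the analysis of message passing [BLM15]. The difficulty is to show that $N=O(1/\epsilon^2)$ suffices. Unrolling an iterative learner does not directly give this, because the degrees used in successive rounds multiply.

**Grading the Hermite Basis.** We assign each direction a level, roughly the tree size needed to reach it. The squared coordinates of $w$ then define a random level $J$. Under this grading, a degree-$k$ Hermite polynomial in $w\cdot x$ has the level of a sum of $k$ independent copies of $J$. Costs therefore add, and an expensive direction matters little if $w$ has little mass on it. We derive a recursion for the tail of $J$ that controls its truncated mean until the error reaches $O(\mathrm{OPT})$.

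**Monotonicity.** The recursion uses three techniques of Zarifis, Wang, Diakonikolas and Diakonikolas [ZWDD25]. They are a correlation inequality for the smoothed derivative of the link (their Proposition 2.2), a Hermite-tail bound for monotone links (Proposition 4.5), and a way to choose a label threshold (Appendix F.3). We prove the variants that we need. Our initialization is a form of the localization in [DKS18, DKTZ22], and growing a subspace by moments also appears in [DIKZ25].

**Lower Bounds.** We hide two moment-matching label profiles along a random direction, in the manner of [DKS17]. Both can be distinguished from pure noise with $O(\sqrt d)$ samples, so we compare them directly, one sample at a time.

### 1.2 Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L_2$ norm of a random variable. The notation $\lesssim$ hides an absolute constant. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. For $t\ge0$ and standard normal $G$,
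$$\frac{1+t}{3}\le\frac{\varphi(t)}{\bar\Phi(t)}\le1+t,\qquad \mathbf E(|G|-t)_+\le e^{-t^2/2}.\tag{1}$$

**Gaussian Space.** The normalized Hermite polynomials are $\mathrm{he}_k$, and $\hat g_k=\mathbf E[g(G)\mathrm{he}_k(G)]$. We use the following standard facts [O'D14].

- $\mathrm{he}_k'=\sqrt k\,\mathrm{he}_{k-1}$.
- If $G,G'$ are standard normals with correlation $\rho$, then $\mathbf E[\mathrm{he}_k(G')\mid G]=\rho^k\mathrm{he}_k(G)$.
- The function $e^{i\xi u}$ has Hermite coefficients $e^{-\xi^2/2}(i\xi)^k/\sqrt{k!}$.

## 2 Closed Flags and the Approximation of Monotone Models

In Sections 2 and 3, $z\sim\mathcal N(0,I_d)$, and $y$ takes values in a finite set $\mathcal Y\subset[-1,1]$.

### 2.1 Grading the Hermite Basis

A *flag of length $V$* is a chain of subspaces $\{0\}=U_0\subseteq\dots\subseteq U_V\subseteq\mathbb R^d$. Fix an orthonormal basis $(e_i)$ of $\mathbb R^d$ that contains a basis of each $U_m$. The *level* of $e_i$ is the least $m$ with $e_i\in U_m$, or $\infty$ if there is none. The level of $H_\alpha(z)=\prod_i\mathrm{he}_{\alpha_i}(e_i\cdot z)$ is $\sum_i\alpha_i\,\mathrm{level}(e_i)$.

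Let $\mathcal P_m$ be the span of the $H_\alpha$ of level less than $m$, and let $\Pi_m$ be the orthogonal projection onto it. Functions in $\mathcal P_m$ depend only on the projection of $z$ on $U_{m-1}$.

**Definition 2.1 (Closed Flag).** The flag is *$\delta$-closed* if
$$|\mathbf E[\psi(y)\,q(z)\,u\cdot z]|\le\delta\|q\|$$
for all $1\le m\le V$, all $q\in\mathcal P_m$, all unit $u\perp U_m$, and all $\psi:\mathcal Y\to[-1,1]$.

**Proposition 2.2 (Main Structural Result).** For a $\delta$-closed flag of length $V$ with $\delta\le V^{-1/2}$, every $f\in\mathcal M$ satisfies
$$\|f-\Pi_Vf\|^2\lesssim\|y-f\|^2+V^{-1/2}.$$

To prepare the proof, fix a unit vector $w$ and put $W=w\cdot z$. Let $J$ be the level of a basis vector $e_i$ chosen with probability $(w\cdot e_i)^2$. Define
$$\theta_m^2=\Pr[J>m]=\mathrm{dist}(w,U_m)^2,\qquad \mu_m=\mathbf E\min(J,m)=\sum_{j=0}^{m-1}\theta_j^2,\qquad t_m=\frac{\mu_m}{m}.$$
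Both $\theta_m$ and $t_m$ are nonincreasing, and $\theta_m^2\le t_m\le1$. For $t\in(0,1]$ let
$$D_g(t)=\sum_k\hat g_k^2\min(1,kt).$$
As a function of $g$, $D_g(t)^{1/2}$ is a seminorm bounded by the $L_2$ norm.

In the basis $(e_i)$ we have $\mathrm{he}_k(W)=\sum_{|\alpha|=k}\sqrt{k!/\alpha!}\,w^\alpha H_\alpha$, and the squared coefficients are multinomial probabilities. For independent copies $J_i$ of $J$, it follows that
$$\|(I-\Pi_m)g(W)\|^2=\sum_k\hat g_k^2\Pr[J_1+\dots+J_k\ge m]\le D_g(t_m).\tag{2}$$
Here each probability is at most $kt_m$, by Markov's inequality applied to $\sum_i\min(J_i,m)$.

### 2.2 Hermite Tails of Monotone Links

**Lemma 2.3.** Let $g$ be nondecreasing, with Stieltjes measure $dg$ of mass at most $2$, and let $M\ge0$.

(a) If $dg$ is supported in $[-M,M]$ and $0<t'\le t\le(1+M)^{-2}$, then $D_g(t')\le4\sqrt{t'/t}\,D_g(t)$.

(b) If $dg$ has no mass in $(-M,M)$, then $D_g(t)\le2e^{-M^2/2}\sqrt t$.

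(c) If $g=\mathrm{sign}(\cdot-M)$ and $t\le(1+M)^{-2}$, then $D_g(t)\ge\varphi(M)\sqrt t$.

*Proof.* For $\alpha\in[0,1]$ put $\mathrm{NS}(\alpha)=\sum_k\hat g_k^2(1-\cos^k\alpha)$. Since $1-\alpha^2/2\le\cos\alpha\le e^{-\alpha^2/2}$,
$$\mathrm{NS}(\sqrt t)\le D_g(t)\le3\,\mathrm{NS}(\sqrt t).$$
Up to a constant, $g=\int\mathbf 1\{\cdot>a\}\,dg(a)$ almost everywhere. The derivative of a bivariate normal orthant probability with respect to the correlation is the bivariate density [Pla54]. Hence $\mathrm{NS}(\alpha)=\int_0^\alpha K(\beta)\,d\beta$, where
$$K(\beta)=\frac1{2\pi}\iint\exp\Big(-\frac{(a+a')^2}{4(1+\cos\beta)}-\frac{(a-a')^2}{4(1-\cos\beta)}\Big)\,dg(a)\,dg(a').$$

For (a), let $\beta\le\beta'\le1/(1+M)$. Passing from $\beta'$ to $\beta$ does not increase the second term in the exponent. It increases the first by at most $M^2\big(\frac1{1+\cos\beta'}-\frac12\big)\le\frac14$. Thus $K(\beta)\le\frac43K(\beta')$. A change of variable gives $\mathrm{NS}(\lambda\alpha)\le\frac43\lambda\,\mathrm{NS}(\alpha)$ for $\lambda\le1$ and $\alpha\le1/(1+M)$, which proves (a).

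For (b), the exponent is at most $-a^2/2$, so $K\le\frac2\pi e^{-M^2/2}$. For (c), $K(\beta)=\frac2\pi e^{-M^2/(1+\cos\beta)}\ge\frac2\pi e^{-1/4}e^{-M^2/2}\ge\varphi(M)$ when $\beta\le1/(1+M)$. ∎

### 2.3 Alignment of the Flag with the Index

The next lemma bounds $\theta_m^2$ in terms of the average $t_m$ of its predecessors.

**Lemma 2.4.** Let the flag be $\delta$-closed, and let $g$ be as in Lemma 2.3(a). Suppose $\|\psi(y)-g(W)\|^2\le\eta$ for some $\psi:\mathcal Y\to[-1,1]$, and $\delta^2\le\eta$. If $m\le V$ and $t_m\le1/(128(1+M)^2)$, then
$$\theta_m^2\,D_g(t_m)\le2^{11}\eta\,t_m .$$

*Proof.* Assume $\theta_m>0$, and let $u$ be the unit vector along the component of $w$ orthogonal to $U_m$. Put
$$q=\sum_{k=1}^m\sqrt k\,\hat g_k\,\Pi_m\mathrm{he}_{k-1}(W).$$
Terms with $k>m$ would vanish. Since $q$ is constant along $u$, Gaussian integration by parts gives $\mathbf E[g(W)\,q\,u\cdot z]=\theta_m\|q\|^2$. Also $\|q\,u\cdot z\|=\|q\|$. Closedness and Cauchy–Schwarz now yield
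$$\theta_m\|q\|\le\delta+\sqrt\eta\le2\sqrt\eta .$$

Write $t=t_m$ and $S=\sum_{k\le1/(2t)}k\hat g_k^2$. The computation behind (2) gives $\|q\|^2\ge S/2$. By Lemma 2.3(a),
$$D_g(128t)\le128tS+D_g(2t)\le128tS+\tfrac12D_g(128t).$$
Hence $\|q\|^2\ge D_g(128t)/(512t)\ge D_g(t)/(512t)$, and the lemma follows. ∎

**Claim 2.5.** Let $1\le m_0\le V$. If $\theta_m^2\le\lambda\sqrt{t_m}$ for $m_0\le m<V$, then $\sqrt{\mu_V}\le\sqrt{\mu_{m_0}}+\lambda\sqrt V$.

*Proof.* Sum the inequalities $\sqrt{\mu_{m+1}}-\sqrt{\mu_m}\le\theta_m^2/(2\sqrt{\mu_m})\le\lambda/(2\sqrt m)$. ∎

### 2.4 Initialization and Proof of Proposition 2.2

Lemma 2.4 needs $t_m$ to be small already. One lightly corrupted level set is enough to ensure this.

**Lemma 2.6 (Initialization).** There is an absolute $c_0\in(0,1/3)$ with the following property. Let the flag be $\delta$-closed, let $M\ge0$, and put $b=1+M$. Suppose some $\psi:\mathcal Y\to\{0,1\}$ satisfies
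$$\Pr[\psi(y)\ne\mathbf 1\{W>M\}]+\delta\le c_0\bar\Phi(M).$$
Then $t_m\le1/(128b^2)$ for $m_0(M)\le m\le V$, where $m_0(M)=\exp(O(\log^2(2b)))$.

*Proof.* Put $p=\bar\Phi(M)$, $\rho=1-1/(2b^2)$, and $k=\lceil2b^2\ln(1/(c_0p))\rceil=O(b^4)$. We show that
$$b\,\theta_{km}\le\tfrac12b\,\theta_m+\tfrac1{64}\qquad(1\le m\le V/k).\tag{3}$$

Let $v$ be the projection of $w$ on $U_m$, and let $W'=\rho\,v\cdot z+\sqrt{1-\rho^2|v|^2}\,G$ with $G$ independent. This is a standard normal whose correlation with $W$ is $r=\rho(1-\theta_m^2)$. Define $h(z)=\Pr[W'>rM\mid z]$. Its Hermite truncation to degrees below $k$ lies in $\mathcal P_{km}$, has norm at most $1$, and is within $\rho^k\le c_0p$ of $h$.

Assume $\theta_{km}>0$, and let $u$ be the unit vector along the component of $w$ orthogonal to $U_{km}$. Then $u\cdot z$ is independent of $v\cdot z$. Closedness gives $|\mathbf E[\psi(y)\,h\,u\cdot z]|\le2c_0p$. Integration by parts gives
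$$\mathbf E[\mathbf 1\{W>M\}\,h\,u\cdot z]=\theta_{km}\varphi(M)\Pr[W'>rM\mid W=M]=\theta_{km}\varphi(M)/2 .$$

By (1), for any $T\ge0$ these two expectations differ by at most $c_0pT+\bar\Phi(rM)e^{-T^2/2}$. Again by (1),
$$\ln\big(\bar\Phi(rM)/p\big)\le(1-r)b^2\le\tfrac12+b^2\theta_m^2 .$$
Choose $T^2=1+2b^2\theta_m^2+2\ln(1/c_0)$. Then $\theta_{km}\varphi(M)/2\le c_0p(T+3)$, so $b\theta_{km}\le6c_0(T+3)$. This implies (3) for small enough $c_0$.

Iterating (3) $j=\lceil\log_2(32b)\rceil$ times from $m=1$ gives $b\theta_{k^j}\le1/16$. Since $t_m\le k^j/m+\theta_{k^j}^2$, we may take $m_0=\lceil256b^2\rceil k^j$. ∎

*Proof of Proposition 2.2.* Write $f=\sigma(W)$. Both sides of the claim are continuous in $f\in L_2$, so we may assume that $\sigma$ is continuous and strictly increasing. Put $\eta=\|y-f\|^2+V^{-1/2}$ and $\Delta=D_\sigma(t_V)$. By (2), it suffices to prove $\Delta\lesssim\eta$. Suppose $\Delta>C_1\eta$ for a large constant $C_1$.

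*Truncating the link.* Let $\sigma_M$ be $\sigma$ with its argument clipped to $[-M,M]$. The function $M\mapsto D_{\sigma-\sigma_M}(t_V)^{1/2}$ is continuous, equals $\sqrt\Delta$ at $0$, and tends to $0$. Choose $M_1<M_2$ at which it equals $\frac23\sqrt\Delta$ and $\frac13\sqrt\Delta$. The triangle inequality and Lemma 2.3(b) give
$$D_{\sigma_{M_1}}(t_V)\ge\frac\Delta9,\qquad\|\sigma_{M_2}-\sigma_{M_1}\|^2\ge\frac\Delta9,\qquad\Delta\le18e^{-M_2^2/2}\sqrt{t_V}.\tag{4}$$

*Choosing a threshold.* Replacing $(y,\sigma(u),w)$ by $(-y,-\sigma(-u),-w)$ if necessary, assume that the positive half-line contributes at least half of $\|\sigma_{M_2}-\sigma_{M_1}\|^2$. Clip $f$ and $y$ to $[\sigma(M_1),\sigma(M_2)]$ and subtract $\sigma(M_1)$, obtaining $F$ and $Y$. Then $\|F\|^2\ge\Delta/18$ and $\|Y-F\|^2\le\eta$. Integrating over $0<a<\sigma(M_2)-\sigma(M_1)$,
$$\int2a\big(\Pr[\mathbf 1\{Y>a\}\ne\mathbf 1\{F>a\}]+\delta\big)\,da\le\mathbf E|Y^2-F^2|+4\delta\le2\sqrt\eta\,\|F\|+5\eta .$$
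For large $C_1$ this is less than $c_0\|F\|^2=c_0\int2a\Pr[F>a]\,da$. So for some $a$, the hypothesis of Lemma 2.6 holds with $\psi(y)=\mathbf 1\{Y>a\}$ and $M=\sigma^{-1}(\sigma(M_1)+a)\in(M_1,M_2)$. Let $m_0=m_0(M)$.

*Solving the recursion.* Let $g=\sigma_{M_1}$ and $m_0\le m<V$. Lemma 2.3(a) and (4) give $D_g(t_m)\ge\sqrt{t_m/t_V}\,\Delta/36$. Apply Lemma 2.4, with $\psi$ now clipping to the range of $g$:
$$\theta_m^2\le36\cdot2^{11}\,\frac\eta\Delta\sqrt{t_mt_V}\le\tfrac12\sqrt{t_V}\sqrt{t_m}.$$
Claim 2.5 gives $\sqrt{\mu_V}\le\sqrt{m_0}+\frac12\sqrt{\mu_V}$, so $\mu_V\le4m_0$. This bound is trivial if $m_0>V$. Finally, (4) and $M<M_2$ give
$$\Delta\le36\,e^{-M^2/2}\sqrt{m_0(M)/V}\lesssim V^{-1/2}.\qquad∎$$

## 3 Sharper Certificates for Halfspaces

For $\{\pm1\}$-valued $y$ and $f$, and any real-valued $q$, checking the cases $y=f$ and $y\ne f$ shows that
$$\Pr[y\ne f]\le\Gamma(f,q):=\mathbf E\big[(f-y)q+(1-2fq)_+\big].\tag{5}$$
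The labels enter $\Gamma$ only through $\mathbf E[yq]$. When the noise is small, this certificate can be much smaller than the term $V^{-1/2}$ in Proposition 2.2.

**Proposition 3.1.** Let $V$ exceed an absolute constant, and consider a $V^{-25}$-closed flag of length $3V$. For a halfspace $f$, put $\eta=\Pr[y\ne f]+V^{-25}$. There are a halfspace $\tilde f$ and $q\in\mathcal P_{3V}$ with $\|q\|\le V^{13}$ such that
$$\Gamma(\tilde f,q)\lesssim\eta+V^{-1/4}\sqrt\eta .$$

*Proof.* By symmetry, let $f=\mathrm{sign}(W-M)$ with $M\in[0,\infty]$. Put $p=\bar\Phi(M)$. If $\eta>c_0p$, then $\Gamma(f,-\frac12)\le\eta+2p\lesssim\eta$ and we are done.

Otherwise Lemma 2.6 applies. Since $p\ge V^{-25}$, we have $b=1+M=O(\sqrt{\log V})$ and $m_0=V^{o(1)}$. Set
$$\zeta=\eta/\varphi(M),\qquad B=\min(\sqrt V/8,\ 1/\zeta),\qquad a=3/\sqrt{\zeta B}.$$
By (1), $\zeta\le1/b$. Hence $B\ge b$ and $3\le a\le3V^{12.5}$.

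*Locating the index.* Apply closedness with $m=1$ and $q=1$, in the direction of the component of $w$ orthogonal to $U_1$. With (1), this gives $\varphi(M)\theta_1\lesssim\eta\sqrt{\log V}$. Thus $\mu_{m_0}\le1+m_0\theta_1^2\le1+\zeta^2V$. Lemmas 2.4 and 2.3(c) give $\theta_m^2\lesssim\zeta\sqrt{t_m}$ for $m_0\le m<V$. By Claim 2.5, $\sqrt{\mu_V}\le1+O(\zeta\sqrt V)$, and so
$$\nu:=\frac{\mu_V-1}V\lesssim\frac{\zeta}{\sqrt V}+\zeta^2\lesssim\frac\zeta B .$$
Write $\theta=\theta_V$. Then $\theta^2\le2\nu$ and $\theta^2\le1/(128b^2)$. Let $\tilde w$ be the normalized projection of $w$ on $U_V$, and put $\tilde W=\tilde w\cdot z$ and $\tilde f=\mathrm{sign}(\tilde W-M)$.

We can write $W,\tilde W=G\cos\beta\pm G'\sin\beta$, with $G,G'$ independent standard normals and $\sin\beta\le\theta$. If $f\ne\tilde f$, then $|G\cos\beta-M|\le\theta|G'|$ and $|\tilde W-M|\le2\theta|G'|$. The density of $G\cos\beta$ at $M+s$ is at most $2\varphi(M)e^{M|s|}$, and $M\theta\le1$. Conditioning on $G'$ therefore gives
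$$\Pr[f\ne\tilde f]\lesssim\varphi(M)\theta,\qquad\mathbf E\big[\mathbf 1\{f\ne\tilde f\}\,|\tilde W-M|\big]\lesssim\varphi(M)\theta^2.\tag{6}$$

*A smooth step.* Define
$$h(M+s)=\Big(\frac{\sin Bs}{Bs}\Big)^2e^{-b^2s^2/2},\qquad g(u)=B\int_M^uh .$$
Then $g(M+s)$ has the sign of $s$, and
$$\tfrac25\min(1,B|s|)\le|g(M+s)|\le\min(\pi/2,\,B|s|).$$
Moreover, $|h'(M+s)|\lesssim B\min(1,(Bs)^{-2})e^{-b^2s^2/4}$ and $\varphi(M+s)\le\varphi(M)e^{b|s|}$. Hence $\|g''\|^2\lesssim B^3\varphi(M)$.

We also have $h(M+s)=\mathbf Ee^{i\Xi s}$, where $\Xi$ is the sum of $bG$ and two uniform variables on $[-B,B]$, all independent. Unless $b|G|>\sqrt V/4$, we have $\Xi^2\le V/4$. By Jensen's inequality,
$$\sum_{k>V}\hat g_k^2\le B^2\sum_{k\ge V}\hat h_k^2\le B^2\Pr[\mathrm{Poisson}(\Xi^2)\ge V]\le3B^2e^{-V/(32b^2)}.$$

*Projecting the step.* Let $q=a\Pi_{3V}g(\tilde W)$ and $r=(I-\Pi_{3V})g(\tilde W)$. Then $\|q\|\le a\pi/2\le V^{13}$. The random level of $\tilde w$ is $1+X$, where $0\le X\le V$ and $\mathbf EX\le2V\nu$.

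If $k\le V$ and $\sum_{i\le k}(1+X_i)\ge3V$, then $\sum_iX_i\ge2V$, and hence $\sum_{i\ne j}X_iX_j\ge2V^2$. By Markov's inequality, this event has probability at most $2k(k-1)\nu^2$. The identity in (2) gives
$$a^2\|r\|^2\le2a^2\nu^2\|g''\|^2+3a^2B^2e^{-V/(32b^2)}\lesssim\eta .$$

*Evaluating the certificate.* Using $2a|r|\le1+a^2r^2$, the integrand of $\Gamma(\tilde f,q)$ is at most
$$\mathbf 1\{y\ne\tilde f\}\big(2a|g(\tilde W)|+1\big)+\big(2-2a|g(\tilde W)|\big)_++2a^2r^2 .$$
The middle term vanishes unless $|\tilde W-M|<5/(2aB)$. Also, $y\ne\tilde f$ implies $y\ne f$ or $f\ne\tilde f$. By (6),
$$\Gamma(\tilde f,q)\lesssim a\eta+\varphi(M)\Big(aB\theta^2+\theta+\frac1{aB}\Big)\lesssim\varphi(M)\sqrt{\zeta/B}\lesssim\eta+V^{-1/4}\sqrt\eta .\qquad∎$$

## 4 Estimating Learnability via Tree Statistics

Now let $x\sim\mathcal N(0,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq I$, and put $z=\Sigma^{-1/2}x$. For an independent copy $x'$ of $x$, the Wick product
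$$[v_1,\dots,v_k](x)=\mathbf E_{x'}\prod_j v_j\cdot(x+ix')$$
is real and multilinear.

Our trees are rooted and ordered, and their vertices carry labels from $\mathcal Y$. A forest $F=(\tau_1,\dots,\tau_k)$ is a possibly empty list of trees, and $|F|$ is its number of vertices. For the tree $\tau$ with root label $\ell$ and forest of children $F$, define recursively
$$P_F=[v_{\tau_1},\dots,v_{\tau_k}](x),\qquad v_\tau=\mathbf E[\mathbf 1\{y=\ell\}\,P_F\,x].$$

Given $V\ge\max(3,|\mathcal Y|)$, let $s=1$ if $\kappa=1$ and $s=\lceil\kappa\ln(2V^{26})\rceil$ otherwise. Put $N=sV$, and write $P_{\mathbf c}=\sum_{|F|\le N}c_FP_F$. The next two lemmas are proved in Appendix A.

**Lemma 4.1 (Small Trees Span a Closed Flag).** The pair $(z,y)$ has a $V^{-25}$-closed flag of length $V$ such that every $q\in\mathcal P_V$ equals some $P_{\mathbf c}$ with $|\mathbf c|_1\le V^{162N}\|q\|$.

**Lemma 4.2 (Simulation up to Rotation).** Let $n=\lceil N^Cd^{1-1/(2N+2)}\rceil$, and suppose $n\le d$. From $O(Nn)$ samples one can compute polynomials $\hat P_F$ on $\mathbb R^d$ and numbers $\hat\beta_F,\hat m$ with the following property. With probability at least $2/3$, there is an orthogonal matrix $O$ such that, for all $|\mathbf c|_1\le N^{200N}$, each of
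$$\|\hat P_{\mathbf c}(Oz)-P_{\mathbf c}\|,\qquad\big|\mathbf c\cdot\hat\beta-\mathbf E[y\hat P_{\mathbf c}(Oz)]\big|,\qquad|\hat m-\mathbf Ey^2|$$
is at most $N^{-30}$. Here $\hat P_{\mathbf c}=\sum_Fc_F\hat P_F$.

The flag and the rotation appear only in the analysis.

**Algorithm 1: Estimation from Tree Statistics** (for $n\le d$)

1. Compute $\hat P_F$, $\hat\beta_F$ and $\hat m$ as in Lemma 4.2.
2. For regression, return
$$\frac{10}V+\inf_{\mathbf c,\ f\in\mathcal F}\Big\{2\big(\hat m-2\,\mathbf c\cdot\hat\beta+\|\hat P_{\mathbf c}\|^2\big)+2\|\hat P_{\mathbf c}-f\|^2\Big\}.$$
3. For classification, return
$$N^{-30}+\inf_{\mathbf c,\ f\text{ a halfspace}}\Big\{\mathbf E\big[f\hat P_{\mathbf c}+(1-2f\hat P_{\mathbf c})_+\big]-\mathbf c\cdot\hat\beta\Big\}.$$

In both cases $|\mathbf c|_1\le N^{200N}$. The norms and expectations are standard Gaussian integrals and require no data.

*Proof of Theorem 1.2(1).* Take $V=\lceil C/\epsilon^2\rceil$, and round the labels to $V$ equally spaced points of $[-1,1]$. This changes the loss of every $f\in\mathcal F$ by at most $6/V$.

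Suppose first that $n\le d$. On the event of Lemma 4.2, the regression objective is within $6N^{-30}$ of
$$2\|y-\hat P_{\mathbf c}(Oz)\|^2+2\|\hat P_{\mathbf c}(Oz)-f(Oz)\|^2 ,$$
which is at least $\|y-f(Oz)\|^2$. As $f$ ranges over $\mathcal F$, so does $x\mapsto f(Oz)$. Hence $\hat R\ge\mathrm{OPT}$.

Conversely, choose $f$ so that $f^*=f(Oz)$ has loss within $1/V$ of optimal. By Lemma 4.1, some feasible $\mathbf c$ has $P_{\mathbf c}=\Pi_Vf^*$. Proposition 2.2 and the triangle inequality give $\hat R\lesssim\mathrm{OPT}+V^{-1/2}$, as required.

If $n>d$, we instead return the minimum empirical loss on $O(d/\epsilon^2)$ samples, plus $\epsilon/2$. Every member of $\mathcal M$ is a mixture of halfspaces and constants, so the standard Rademacher bound makes all empirical losses accurate to $\epsilon/2$.

In both cases we use $O((N+\epsilon^{-2})n)$ samples. Finally, $N=O(\epsilon^{-2})$ if $\kappa=1$, and $N=O(\kappa\epsilon^{-2}\log(1/\epsilon))$ in general. ∎

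*Proof of the upper bound in Theorem 1.3.* Take $V=\lceil C'/\gamma\rceil$ for a large constant $C'$, and run the classification step with $3V$ in place of $V$. The assumption $\epsilon_2\le\epsilon_1^{0.51}$ gives $V^{-25}\le\epsilon_1$.

The objective is within $N^{-30}$ of $\Gamma(f(Oz),\hat P_{\mathbf c}(Oz))$. By (5), $\hat R$ is at least the optimal error. Suppose that this error is at most $\epsilon_1$. Since $\Gamma$ is $4$-Lipschitz in $q\in L_2$, Proposition 3.1 and Lemmas 4.1 and 4.2 give
$$\hat R\lesssim\epsilon_1+V^{-1/4}\sqrt{\epsilon_1}\le(1/C+C'^{-1/4})\,\epsilon_2 .$$
For large $C$ and $C'$ we get $\hat R<\epsilon_2$, so comparing $\hat R$ with $\epsilon_2$ solves the problem. If $n>d$, we use the empirical error on $O(d/\epsilon_2^2)$ samples. ∎

## 5 Matching Lower Bounds

For $g:\mathbb R\to[-1,1]$, let $\mathbb P_g^n$ be the following law of $n$ samples. Draw a uniform unit vector $w$. Then draw i.i.d. pairs with $x\sim\mathcal N(0,I)$, $y\in\{\pm1\}$ and $\mathbf E[y\mid x]=g(w\cdot x)$.

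**Lemma 5.1.** If $g_0$ and $g_1$ have the same Hermite coefficients in degrees below $2k$, then
$$\mathrm{TV}(\mathbb P_{g_0}^n,\mathbb P_{g_1}^n)\le n\big(2(n+k)/d\big)^{k/2}.$$

*Proof.* Switch the samples from $g_0$ to $g_1$ one at a time, and put $\Delta=g_1-g_0$. Consider one switch. Let $S$ be the other $n-1$ samples, and let $w'$ be a conditionally independent copy of $w$ given $S$. The switch costs
$$\tfrac12\mathbf E_{S,x}\big|\mathbf E[\Delta(w\cdot x)\mid S,x]\big|\le\tfrac12\Big(\mathbf E\sum_{j\ge2k}\hat\Delta_j^2(w\cdot w')^j\Big)^{1/2}\le\big(\mathbf E(w\cdot w')^{2k}\big)^{1/2}.$$

Given the covariates in $S$, the vector $w$ is uniform, and $w'$ is drawn from one of $2^{n-1}$ fixed laws selected by the labels. For a fixed unit vector $e$ we have $\Pr[|w\cdot e|>t]\le2e^{-dt^2/2}$. Summing over the labels gives $\Pr[|w\cdot w'|>t]\le2^ne^{-dt^2/2}$.

Thus $d(w\cdot w')^2/2$ is stochastically dominated by $n$ plus a unit exponential. Its $L_k$ norm is at most $n+k$, and summing over the $n$ switches proves the lemma. ∎

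The hard pair is constructed in Appendix B.

**Lemma 5.2.** Let $k\ge1$ and $0<\omega\le c/\sqrt k$. There are $g_0,g_1:\mathbb R\to[-1,1]$ with the same Hermite coefficients in degrees below $2k$ such that
$$\mathbf E|g_0(G)-\mathrm{sign}(G)|\lesssim\omega^2\sqrt k,\qquad|g_1|\le\tfrac12\ \text{ on }[-\omega,\omega].$$

*Proof of the lower bounds in Theorems 1.2 and 1.3.* Under $g_0$, the halfspace $\mathrm{sign}(w\cdot x)$ has misclassification error and squared loss $O(\omega^2\sqrt k)$. We have $\Pr[|G|\le\omega]\ge0.48\,\omega$. So under $g_1$, every classifier has error at least $\omega/9$, and every predictor has squared loss at least $\omega/3$.

For Theorem 1.2, take $\omega=6\epsilon$ and $k=\lfloor c'/(A\epsilon)^2\rfloor$. For Theorem 1.3, take $\omega=9\epsilon_2$ and $k=\lfloor c'/\gamma\rfloor$. For a small constant $c'$, Lemma 5.2 applies, and a successful algorithm distinguishes the two laws. Their total variation distance is then at least $1/3$. Lemma 5.1 gives $n+k\ge\frac13d^{1-2/(k+2)}$, so $n\ge d^{1-2/k}$ for all large $d$. ∎

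**Remark 5.3 (Deterministic Labels).** The lower bound of Theorem 1.3 also holds when $y$ is a function of $x$. Partition $\mathbb R^d$ into cells of Gaussian measure at most $\lambda$. Give each cell an independent uniform $\xi\in[-1,1]$, and label $x$ by $\mathrm{sign}(g(w\cdot x)-\xi)$. Samples in distinct cells have the original law. The error of each fixed halfspace has variance at most $\lambda$, and halfspaces are totally bounded in $L_1$. Letting $\lambda\to0$ proves the claim.

## 6 Conclusions and Open Problems

For Gaussian covariates and arbitrary bounded labels, we determined the sample exponent $1-\Theta(\epsilon^2)$ for estimating the best monotone single-index error within a large constant factor. We also determined the exponent $1-\Theta(\epsilon_2^4/\epsilon_1^2)$ for tolerant testing of halfspaces.

Three questions remain. For general links, is the dependence on $A$ in Theorem 1.2(2) tight when $A$ grows? For unknown covariance, what is the right dependence on $\kappa$, and is the logarithm needed? Can the same sample bounds be achieved in time polynomial in both $d$ and $1/\epsilon$?

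## References

[BBBY12] M.-F. Balcan, E. Blais, A. Blum, L. Yang. Active property testing. FOCS 2012.

[Bha97] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[BLM15] M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.

[CDH+26] X. Chen, A. De, Y. Huang, S. Nadimpalli, R. Servedio, T. Yang. Sublinear-query relative-error testing of halfspaces. arXiv:2604.01557.

[CFH+26] X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel, R. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346.

[CFHS26] X. Chen, R. Ferreira Pinto Jr., N. Harms, R. Servedio. Distribution-robust halfspace testing. arXiv:2611.27062.

[Dic14] L. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.

[DIKZ25] I. Diakonikolas, G. Iakovidis, D. Kane, N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.

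[DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

[DKS18] I. Diakonikolas, D. Kane, A. Stewart. Learning geometric concepts with nasty noise. STOC 2018.

[DKTZ22] I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Learning general halfspaces with adversarial label noise via online gradient descent. ICML 2022.

[DMN21] A. De, E. Mossel, J. Neeman. Robust testing of low dimensional functions. STOC 2021.

[Har19] N. Harms. Testing halfspaces over rotation-invariant distributions. SODA 2019. arXiv:1811.00139.

[KV18] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS 2018. arXiv:1805.01626.

[MORS10] K. Matulef, R. O'Donnell, R. Rubinfeld, R. Servedio. Testing halfspaces. *SIAM J. Comput.*, 2010.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

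[Pla54] R. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 1954.

[PRR06] M. Parnas, D. Ron, R. Rubinfeld. Tolerant property testing and distance approximation. *J. Comput. Syst. Sci.*, 2006.

[VG18] N. Verzelen, E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 2018.

[WZDD25] P. Wang, N. Zarifis, I. Diakonikolas, J. Diakonikolas. Robustly learning monotone single-index models. arXiv:2508.04670.

[ZWDD25] N. Zarifis, P. Wang, I. Diakonikolas, J. Diakonikolas. Robustly learning monotone generalized linear models via data augmentation. COLT 2025. arXiv:2502.08611.

## Appendix A: Proofs for Section 4

Put $u_\tau=\Sigma^{1/2}v_\tau$. In whitened coordinates the recursion reads
$$P_F=[u_{\tau_1},\dots,u_{\tau_k}](z),\qquad u_\tau=\Sigma\,\mathbf E[\mathbf 1\{y=\ell\}P_Fz].$$
The Wick product of the vectors $e_i$, taken with multiplicities $\alpha_i$, is $\sqrt{\alpha!}\,H_\alpha$.

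### A.1 Proof of Lemma 4.1

Let $\delta_0=V^{-26}$ and $S=I-(I-\Sigma)^s$. Then $\|S\|_{\rm op}\le1$ and $\|I-S\|_{\rm op}\le\delta_0/2$.

**Construction.** Suppose $U_0,\dots,U_{m-1}$ have been built; they determine $\mathcal P_m$. For $\mathbf q=(q_\ell)\in\mathcal P_m^{\mathcal Y}$, with $\|\mathbf q\|^2=\sum_\ell\|q_\ell\|^2$, define $\mathcal T\mathbf q=\mathbf E[q_y(z)z]$. By Cauchy–Schwarz, $\|\mathcal T\|_{\rm op}\le1$.

Let $Q$ be the projection onto $U_{m-1}^\perp$. The functions $H_\alpha(z)\,e\cdot z$ are orthonormal as $H_\alpha$ ranges over the basis of $\mathcal P_m$ and $e$ over an orthonormal basis of $U_{m-1}^\perp$. Bessel's inequality gives
$$\|Q\mathcal T\|_{\rm HS}^2\le\sum_\ell\Pr[y=\ell]=1 .$$
Obtain $U_m$ by adding to $U_{m-1}$ the left singular vectors of $QS\mathcal T$ with singular value above $\delta_0$. By Weyl's inequality there are at most $4/\delta_0^2$ of them. Hence $\dim U_V\le r:=4V^{53}$.

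For unit $u\perp U_m$ we have $|u\cdot\mathcal T\mathbf q|\le\frac32\delta_0\|\mathbf q\|$. Taking $q_\ell=\psi(\ell)q$ shows that the flag is closed with parameter $\frac32\delta_0\sqrt V\le V^{-25}$.

**Coefficients.** Say that a vector has *type $(j,L)$* if it is a combination of the $u_\tau$ with $|\tau|\le j$, with coefficients of $\ell_1$ norm at most $L$. Define the type of a polynomial in the same way, using the $P_F$. The recursion gives three rules.

- A Wick product of vectors of types $(j_i,L_i)$ has type $(\sum j_i,\prod L_i)$.
- If $q$ has type $(j,L)$, then $\Sigma\,\mathbf E[\mathbf 1\{y=\ell\}qz]$ has type $(j+1,L)$.
- If $u$ has type $(j,L)$, then $\Sigma u=\sum_\ell\Sigma\,\mathbf E[\mathbf 1\{y=\ell\}(u\cdot z)z]$ has type $(j+1,VL)$.

Since $S=\sum_{i=1}^s(-1)^{i-1}\binom si\Sigma^i$, the vector $S\,\mathbf E[\mathbf 1\{y=\ell\}qz]$ has type $(j+s,(2V)^sL)$ when $q$ has type $(j,L)$.

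Let $R=V^{81}$. We show by induction that basis vectors of level $m$ have type $(sm,R^{s(2m-1)})$. Assume this for levels below $m$. Then each $H_\alpha\in\mathcal P_m$ has type $(s(m-1),R^{2s(m-1)-|\alpha|})$. Since $\sum_\alpha R^{-|\alpha|}\le\sum_k(r/R)^k\le2$,
$$\text{every }q\in\mathcal P_m\text{ has type }\big(s(m-1),\ 2\|q\|R^{2s(m-1)}\big).\tag{7}$$

A new basis vector has the form $v-\sum_{e_i\in U_{m-1}}(v\cdot e_i)e_i$, where $v=S\mathcal T\mathbf q$ and $|v|\le\|\mathbf q\|\le1/\delta_0$. It uses trees with at most $sm$ vertices, and its coefficient norm is at most
$$\delta_0^{-1}\big((2V)^{s+1}+r\big)R^{2s(m-1)}\le R^{s(2m-1)}.$$
This completes the induction. The lemma follows from (7) with $m=V$. ∎

### A.2 Proof of Lemma 4.2

We estimate $\mathbf Ey^2$, the numbers $\beta_F=\mathbf E[yP_F]$, and the Gram matrix $\mathsf G_{\tau\tau'}=\mathbf E[(v_\tau\cdot x)(v_{\tau'}\cdot x)]$, for $|F|,|\tau|,|\tau'|\le N$. There are $N^{O(N)}$ such quantities. Each is a nested expectation over a tree with at most $2N+1$ vertices, whose root is the outermost expectation.

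Draw $2N+1$ independent batches of $n$ triples $(x,y,x')$, where $x'$ is the covariate of a separate sample. For each quantity, assign distinct batches to distinct vertices. Working upward from the leaves, replace each expectation by its batch average, and each Wick product by $\mathrm{Re}\prod_j\hat v_j\cdot(x+ix')$. The estimates are unbiased, by independence and multilinearity.

**Variance.** Let $K=2N+2$. A vertex with $k\le N$ children averages a multilinear map $\Psi$ with values in $\mathbb R^d$ or $\mathbb R$. Hölder's inequality gives, for fixed vectors $a_i$ and unit $u$,
$$\mathbf E\big(u\cdot\Psi(a_1,\dots,a_k)\big)^2\le K^{k+1}\prod_i|a_i|^2.\tag{8}$$
We claim that the estimate $\hat v$ for a subtree with $j$ vertices satisfies
$$\mathbf E|\hat v|^2\le L_j:=K^{2j-1}(2d/n)^j,\qquad\mathrm{Var}(u\cdot\hat v)\le jL_j/n .$$

Let the children have estimates $\hat v_i$ and sizes $j_i$. Given the children, (8) bounds the squared norm of the mean of $\hat v$ by $K^{k+1}\prod_i|\hat v_i|^2$. It bounds the variance in each direction by the same quantity divided by $n$. Hence $\mathbf E|\hat v|^2\le(1+d/n)K^{k+1}\prod_iL_{j_i}\le L_j$.

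The expected conditional variance of $u\cdot\hat v$ is at most $L_j/n$. The conditional mean is linear in each child. So by the Efron–Stein inequality and induction, its variance is at most $\sum_ij_iL_j/n$. This proves the claim.

Every scalar estimate therefore has variance at most
$$N^{O(N)}d^{2N+1}/n^{2N+2}\le N^{O(N)-C(2N+2)}.$$
Fix any constant $C''$. For large enough $C$, Chebyshev's inequality and a union bound make all errors at most $\xi=N^{-C''N}$ with probability $2/3$.

**Simulation.** Let $T=N^{O(N)}$ be the number of trees. The assumption $n\le d$ implies $d\ge N^{C(2N+2)}>T$. Project the estimated Gram matrix onto the positive semidefinite cone in Frobenius norm, obtaining $\hat{\mathsf G}$. Then, by [Bha97, Theorem X.1.1],
$$\|\hat{\mathsf G}^{1/2}-\mathsf G^{1/2}\|_{\rm op}\le\|\hat{\mathsf G}-\mathsf G\|_{\rm op}^{1/2}\le\sqrt{T\xi}.$$
Let $\hat u_\tau$ be the columns of $\hat{\mathsf G}^{1/2}$, padded with zeros to lie in $\mathbb R^d$. Put $\hat P_F=[\hat u_{\tau_1},\dots,\hat u_{\tau_k}]$, with the Wick product taken for the standard Gaussian.

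The vectors $u_\tau$ and the columns of $\mathsf G^{1/2}$ have the same Gram matrix. So some orthogonal $O$ satisfies $|O^\top\hat u_\tau-u_\tau|\le\sqrt{T\xi}$ for all $\tau$. By (8), $|u_\tau|\le K^{|\tau|}$. Replacing the factors one at a time gives
$$\|\hat P_F(Oz)-P_F\|\le N^{O(N)}\sqrt\xi .$$
Multiplying by $|\mathbf c|_1\le N^{200N}$ and taking $C''$ large proves all three bounds. ∎

## Appendix B: Proof of Lemma 5.2

Let $\chi=\mathrm{sign}\cdot\mathbf 1_{[-\omega,\omega]}$. Almost everywhere it is the derivative of $-(\omega-|u|)_+$, a function with Lebesgue $L_1$ norm $\omega^2$.

Fix an even real Schwartz function $K_0$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Put $B=4\sqrt k$ and $K(u)=BK_0(Bu)$. Moving the derivative onto $K$ gives
$$\sup|\chi*K|\lesssim\omega^2k,\qquad\int|\chi*K|\lesssim\omega^2\sqrt k .$$

The Fourier transform of $r=\chi-\chi*K$ vanishes for $|\xi|\le B$ and has modulus at most $\omega^2|\xi|$. The Fourier transform of $\mathrm{he}_j\varphi$ has modulus $|\xi|^je^{-\xi^2/2}/\sqrt{j!}\le2^{j/2}e^{-\xi^2/4}$. By Plancherel's theorem, the Hermite coefficients of $r$ satisfy $|\hat r_j|\le\omega^22^{j/2}e^{-4k}$.

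For a polynomial $P$ of degree below $2k$, hypercontractivity [O'D14] gives $\|P\|_4\le3^k\|P\|_2$. By Hölder's inequality, $\|P\|_2\le9^k\|P\|_1$. Consequently
$$|\mathbf E[r(G)P(G)]|\le\omega^2(18/e^4)^k\|P\|_1\le\omega^2\|P\|_1 .$$
By the Hahn–Banach theorem there is $h$ with $|h|\le\omega^2$ and $\mathbf E[hP]=\mathbf E[rP]$ for all such $P$.

Put $\lambda=\chi*K+h$. Then $\lambda-\chi$ is orthogonal to all polynomials of degree below $2k$, and $\mathbf E|\lambda(G)|\lesssim\omega^2\sqrt k$. Since $\omega\sqrt k\le c$, we also have $|\lambda|\le1/4$. Define
$$g_0=(1-|\lambda|)\,\mathrm{sign},\qquad g_1=g_0+\lambda-\chi .$$
On $[-\omega,\omega]$ we have $|g_1|\le2|\lambda|\le1/2$. Elsewhere $|g_1|\le(1-|\lambda|)+|\lambda|=1$. Finally, $|g_0-\mathrm{sign}|=|\lambda|$ almost everywhere. ∎
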